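# Sharp rates for random dual coordinate incremental aggregated gradient methods without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random dual coordinate incremental aggregated gradient method of Zhang, Dai and Guo converges linearly in expectation under a bounded error bound condition, provided that all of its random iterates stay in one fixed ball. We ask what the error bound gives without this proviso. We show that the radius of the trajectory always has Gaussian tails, so that the convergence is linear almost surely. In expectation there are three regimes. Under a weak Slater condition the rate is linear. If the dual solution set is a bounded set plus a cone, the rate is $\exp(-ck^{2/3})$, and the exponent $2/3$ is best possible. In general the convergence can be arbitrarily slow. The exponent $2/3$ is sharp already for the random Dykstra algorithm on four sets in $\mathbb R^3$, where random reshuffling converges linearly with deterministic constants.

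## 1 Introduction

We study the separable convex problem

$$\operatorname*{minimize}_{x\in\mathcal E_1}\quad \sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\mathcal A_jx),\tag{1.1}$$

with strongly convex $f_i$, through its Fenchel–Rockafellar dual

$$\operatorname*{minimize}_{y\in\mathcal E_2}\quad D(y):=\sum_{i\in I}f_i^*\Big(-\sum_{j\in J}\mathcal A_{ji}^*y_j\Big)+\sum_{j\in J}g_j^*(y_j).\tag{1.2}$$

Let $\mathcal Y$ and $D^*$ be the solution set and the optimal value of (1.2). For large $I$ and $J$, Zhang, Dai and Guo [1] introduced the random dual coordinate incremental aggregated gradient (RDCIAG) method. It updates one random block $y_j$ using delayed gradients of the $f_i^*$. Random dual block coordinate descent and the random Dykstra algorithm are special cases.

The analysis in [1] uses the bounded error bound condition, in the equivalent form of *bounded quadratic growth*: for every $r>0$ there is $\sigma>0$ such that

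$$D(y)-D^*\ge\frac\sigma2\,d^2(y,\mathcal Y)\qquad\text{whenever }\|y\|\le r.\tag{1.3}$$

Theorem 4.1 of [1] gives linear convergence in expectation under one further hypothesis: the whole random sequence $\{y^k\}$ lies in a fixed ball. This is a hypothesis on the trajectory and not on the data. When $\mathcal Y$ is unbounded, descent of $D$ does not imply it, and supermartingale arguments such as those of [2] give only a random radius. So what does (1.3) give by itself?

We prove that it always gives linear convergence almost surely. In expectation the answer depends on the behavior of $D$ at infinity.

| Hypothesis in addition to (1.3) | Expected error | Sharpness |
|---|---|---|
| weak Slater condition (automatic if all blocks are scalar) | $O(e^{-ck})$ | |
| $\mathcal Y$ is a bounded set plus a cone, e.g. a polyhedron | $O(e^{-ck^{2/3}})$ | $2/3$ cannot be increased |
| none | dual gap $o(1/k)$, dual distance $o(1)$ | neither can be improved |

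The first row covers the standing constraint qualifications of [1], so under them the hypothesis on the trajectory can be deleted. Our stepsize range contains that of [1] and does not depend on $\sigma$.

The other rows concern problems that have multipliers but need not satisfy a constraint qualification, such as projection onto tangent sets. Our lower bounds are necessarily of this kind, and they do not contradict [1]. The rates in the last row hold without any error bound. Thus, in the worst case, (1.3) adds nothing to convexity for the expected dual gap and distance.

The loss is caused by independent sampling and occurs without delays. One block may go unvisited for a long time, while the others drift along $\mathcal Y$ into a region where $D$ is flat. In the setting of the second row, sampling without replacement restores linear convergence.

Among earlier works, Necoara and Fercoq [3] prove expected linear convergence of random dual coordinate descent and of the random Dykstra algorithm under regularity conditions on non-polyhedral problems. Luo and Tseng [4] and Wang and Pong [5] treat deterministic orders. Yang, Jiang, Liu and Yue [6] give a general framework for randomized algorithms under global and local error bounds. We are not aware of earlier Gaussian bounds on the trajectory radius of such methods, or of sharp stretched-exponential rates for them. The exponent $2/3$ comes from balancing the cost of a rare event against slow decay on that event, as in trapping problems [7].

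Section 2 studies how the constant in (1.3) depends on $r$, and Section 3 recalls the method. Section 4 contains the upper and lower bounds. Applications and conclusions follow in Sections 5 and 6. Proofs omitted from the text are given in the appendix.

## 2 Preliminaries and preliminary results

The spaces $\mathcal E_1=\bigoplus_{i\in I}\mathcal E_{1,i}$ and $\mathcal E_2=\bigoplus_{j\in J}\mathcal E_{2,j}$ are Euclidean, and $m:=|J|$. We write $\mathcal A_jx=\sum_i\mathcal A_{ji}x_i$ and $\mathcal Ax=(\mathcal A_jx)_{j\in J}$. The separable sums of the $f_i$ and of the $g_j$ are $f$ and $g$. The closed ball of radius $r$ about the origin is $\mathbb B_r$. The projection onto a set $\Omega$ is $\mathcal P_\Omega$, and its indicator function is $\delta_\Omega$. Put

$$\mathcal B_iy:=-\sum_j\mathcal A_{ji}^*y_j,\qquad h_i(y):=f_i^*(\mathcal B_iy),\qquad h:=\sum_ih_i,$$

so that $D=h+g^*$. The following assumption is in force throughout.

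**Assumption 2.1.** All $f_i$ and $g_j$ are proper, closed and convex, and $f_i$ is strongly convex with modulus $\mu_i>0$. The set $\mathcal Y$ is nonempty, and the initial point satisfies $y^0\in\operatorname{dom}D\setminus\mathcal Y$.

For $\bar y\in\mathcal Y$, the point $\bar x=\nabla f^*(-\mathcal A^*\bar y)$ satisfies $\mathcal A\bar x\in\partial g^*(\bar y)$ and is the unique solution of (1.1). Since $\nabla f_i^*$ is $1/\mu_i$-Lipschitz,

$$h_i(y)\ge h_i(\bar y)+\langle\bar x_i,\mathcal B_i(y-\bar y)\rangle+\tfrac{\mu_i}2\|\nabla f_i^*(\mathcal B_iy)-\bar x_i\|^2 .$$

Summing over $i$ and adding the subgradient inequality for $g^*$ gives

$$\sum_i\mu_i\|\nabla f_i^*(\mathcal B_iy)-\bar x_i\|^2\le2\,(D(y)-D^*).\tag{2.1}$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, on $y^0$ and on the parameters of the method. They never depend on $k$, on $r$, or on the realized indices and delays.

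### 2.1 The growth modulus

Let $\mathcal L:=\{y:D(y)\le D(y^0)\}$. Define $\sigma(r)$ as the largest $\sigma\in[0,1]$ for which the inequality in (1.3) holds on $\mathcal L\cap\mathbb B_r$. This function is nonincreasing, and it is positive under bounded quadratic growth.

**Definition 2.1 (Weak Slater condition).** The condition holds if $f(x)+g(u)=\phi_1(x,u)+\phi_2(x,u)$, where $\phi_1$ is proper, closed and convex, $\phi_2$ is polyhedral, and

$$(\hat x,\mathcal A\hat x)\in\operatorname{ri}\operatorname{dom}\phi_1\cap\operatorname{dom}\phi_2\quad\text{for some }\hat x.$$

Each of the three alternatives in [1, Assumption 2.1] implies this condition.

It also holds, with $\hat x=\bar x$, whenever all primal and dual blocks are one-dimensional. Indeed, each $f_i$ and $g_j$ has a subgradient at its argument $\bar x_i$ or $\mathcal A_j\bar x$. If this argument is not in the relative interior of the domain, it is an endpoint. We then extend the function affinely past the endpoint, with the subgradient as slope, and put the indicator of the half-line into $\phi_2$.

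**Proposition 2.1.** *Assume bounded quadratic growth. Then*

$$\sigma(r)\ge c\,r^{-a}\qquad\text{for all }r\ge1\tag{2.2}$$

*holds in each of the following cases:*

(i) *with $a=0$, under the weak Slater condition;*

(ii) *with $a=1$, if $\mathcal Y=\mathcal C+\mathcal K$ for a bounded set $\mathcal C$ and a closed convex cone $\mathcal K$;*

(iii) *with some $a\ge0$, if $f$ and $g$ are semialgebraic.*

Case (ii) includes all polyhedral $\mathcal Y$. It arises naturally in the best approximation problem of [1, Section 5.1], where $|I|=1$ and

$$f=\tfrac12\|\cdot-v\|^2+\delta_{\Omega_0},\qquad g_j=\delta_{\Omega_j},\quad \mathcal A_j=\mathrm{Id}\quad(j=1,\dots,m).\tag{2.3}$$

Here $\Omega_0,\dots,\Omega_m$ are closed convex sets with a common point, and $\bar x$ is the projection of $v$ onto their intersection. Let $N_j$ be the normal cone of $\Omega_j$ at $\bar x$.

**Proposition 2.2.** *Suppose that $v-\bar x\in N_0+\dots+N_m$. Suppose also that each $\Omega_j$ is polyhedral or contains a closed ball of positive radius that contains $\bar x$. Then $\mathcal Y$ is a nonempty polyhedron and bounded quadratic growth holds.*

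The first hypothesis says only that multipliers exist. The ball condition holds for every convex body with $C^2$ boundary.

## 3 The algorithm

Fix a delay bound $\tau\ge0$ and put $y^t=y^0$ for $t<0$. Given delays $\tau_k^i\in\{0,\dots,\tau\}$ and an index $j_k\in J$, the RDCIAG method [1] is

$$x_i^k=\nabla f_i^*\big(\mathcal B_iy^{k-\tau_k^i}\big),\qquad \tilde y^{k+1}=\operatorname{prox}_{\alpha g^*}(y^k+\alpha\mathcal Ax^k),\qquad y_j^{k+1}=\begin{cases}\tilde y_j^{k+1},&j=j_k,\\ y_j^k,&j\ne j_k.\end{cases}\tag{3.1}$$

Only block $j_k$ of $\tilde y^{k+1}$ has to be computed.

Let $\mathcal F_k$ be the history before $j_k$ is drawn, including the delays $\tau^i_k$. Let $\mathbb E_k$ be the corresponding conditional expectation. Unless another order is specified, $j_k$ is uniform on $J$ and independent of $\mathcal F_k$. The delays may depend on the past in any way.

Let $L>0$ satisfy $\sum_i\mu_i^{-1}\|\mathcal B_iu\|^2\le L\|u\|^2$ for all $u\in\mathcal E_2$ supported on a single block. One may take $L=\max_j\sum_i\|\mathcal A_{ji}\|^2/\mu_i$. We always assume

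$$0<\alpha\le\frac1{(2\tau+1)L}.\tag{3.2}$$

With this choice of $L$, every stepsize allowed in [1, Theorem 4.1] satisfies (3.2). We measure the error by

$$\Delta_k:=D(y^k)-D^*,\qquad \Gamma_k:=\Delta_k+d^2(y^k,\mathcal Y)+\|x^k-\bar x\|^2 .$$

Up to a constant, $\Gamma_k$ dominates both quantities estimated in that theorem.

## 4 Convergence analysis

The upper bounds rest on a descent lemma and a confinement lemma. Put $u^k:=y^{k+1}-y^k$, $\tilde u^k:=\tilde y^{k+1}-y^k$, and

$$S_k:=\sum_{l=1}^\tau\|u^{k-l}\|^2,\qquad \Phi_k:=\Delta_k+L\sum_{l=1}^\tau(\tau+1-l)\|u^{k-l}\|^2,\qquad \Lambda_k:=\Phi_k-\Phi_{k+1}.$$

Weighted sums of past steps and stepsizes of the form (3.2) are standard for delayed methods; see [8, 9].

**Lemma 4.1 (Pillar one: descent).** *Let $M:=\max\{4m,3\tau\}$ and $c_0:=\alpha/(8m+2M\alpha)$. For every sequence of indices and delays,*

$$\Lambda_k\ge\frac{\|u^k\|^2}{4\alpha}+\frac L2S_k,\qquad \sum_i\mu_i\|x_i^k-\bar x_i\|^2\le(4+2\tau)\Phi_k.\tag{4.1}$$

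*Under independent uniform sampling,*

$$\Phi_k+\frac1\alpha\langle\tilde u^k,y^k-\bar y\rangle\le M\,\mathbb E_k\Lambda_k\qquad\text{for all }\bar y\in\mathcal Y,\tag{4.2}$$

$$\mathbb E_k\Phi_{k+1}\le(1-c_0\sigma(r))\,\Phi_k\qquad\text{on the event }\{\|y^k\|\le r\}.\tag{4.3}$$

Since $\Phi_0=\Delta_0$, every trajectory satisfies

$$y^k\in\mathcal L,\qquad \sum_k\Lambda_k\le\Delta_0,\qquad\sum_k\|u^k\|^2\le4\alpha\Delta_0.\tag{4.4}$$

The second lemma needs no error bound.

**Lemma 4.2 (Pillar two: Gaussian confinement).** *For every $\bar y\in\mathcal Y$ and $s>0$,*

$$\mathbb P\Big\{\sup_k\|y^k-\bar y\|>\|y^0-\bar y\|+\Big(2+\frac Mm\Big)\sqrt{\alpha\Delta_0}+s\Big\}\le\exp\Big(-\frac{s^2}{36\,m\alpha\Delta_0}\Big).$$

The Azuma and Freedman inequalities do not apply directly here. The bound (4.4) controls the steps actually taken but not their conditional variances, because an unvisited block can propose the same large step indefinitely. We use a self-normalized exponential supermartingale in the spirit of [10]. It needs only the realized squares, because each outcome of $j_k$ has probability $1/m$.

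### 4.1 The convergence result

**Theorem 4.1.** *Without any error bound, $\mathbb E\Delta_k=o(1/k)$ and $\mathbb E\Gamma_k\to0$. Under bounded quadratic growth, the following statements hold.*

(i) *Almost surely, $\limsup_k\Gamma_k^{1/k}<1$.*

(ii) *For all $r\ge1$ and $k\ge0$,*

$$\mathbb E\Gamma_k\le C\Big(\frac{e^{-c_0\sigma(r)k}}{\sigma(r)}+e^{-cr^2}\Big).\tag{4.5}$$

(iii) *If (2.2) holds, then $\mathbb E\Gamma_k\le C\exp(-ck^{2/(2+a)})$. In particular, $\mathbb E\Gamma_k\le Ce^{-ck}$ under the weak Slater condition, and $\mathbb E\Gamma_k\le Ce^{-ck^{2/3}}$ if $\mathcal Y$ is a bounded set plus a closed convex cone.*

*Proof.* Let $R:=\sup_k\|y^k\|$. Lemma 4.2 gives $\mathbb P\{R>r\}\le Ce^{-cr^2}$, and (4.1) gives $\Gamma_k\le C(1+R^2)$.

Fix $\bar y\in\mathcal Y$. Since $\mathbb E_ku^k=\tilde u^k/m$, inequalities (4.1) and (4.2) yield

$$\mathbb E_k\|y^{k+1}-\bar y\|^2\le\|y^k-\bar y\|^2-\frac{2\alpha}m\Phi_k+C\,\mathbb E_k\Lambda_k .$$

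By (4.4), $\sum_k\mathbb E\Phi_k<\infty$. As $\Phi_k$ is nonincreasing, $\mathbb E\Phi_k=o(1/k)$ and $\Phi_k\to0$ almost surely. Almost every trajectory is bounded and $D$ is closed, so $\Gamma_k\to0$ almost surely. Dominated convergence gives $\mathbb E\Gamma_k\to0$.

Now assume bounded quadratic growth. Fix $r\ge1$ and let $A_k:=\{\|y^t\|\le r\text{ for all }t\le k\}$. These events decrease and $A_k\in\mathcal F_k$, so (4.3) implies

$$\mathbb E[\Phi_k\mathbf 1_{A_k}]\le e^{-c_0\sigma(r)k}\Delta_0.\tag{4.6}$$

On $A_k$ we have $\Gamma_k\le C\Phi_k/\sigma(r)$.

By (4.6), the series $\sum_ke^{c_0\sigma(r)k/2}\Phi_k\mathbf 1_{A_k}$ has finite expectation. Hence $\limsup_k\Gamma_k^{1/k}<1$ almost surely on $\{R\le r\}$. Taking the union over integers $r$ proves (i).

The Cauchy–Schwarz inequality gives

$$\mathbb E[\Gamma_k\mathbf 1_{A_k^c}]\le C\,\big(\mathbb E(1+R^2)^2\big)^{1/2}\,\mathbb P\{R>r\}^{1/2}\le Ce^{-cr^2}.$$

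Together with (4.6), this proves (ii). For (iii), take $r=k^{1/(2+a)}$ in (4.5) and absorb the polynomial factor by decreasing $c$. ∎

### 4.2 Sharpness of the rates

For $p\ge2$, define

$$\Omega^{(p)}:=\Big\{x\in\mathbb R^3:\ x_1+\frac{|x_2|^p}p+\frac{x_3^2}2\le0\Big\},\qquad \vartheta_p:=\frac{2p-1}{3p-2}.$$

Then $\vartheta_2=3/4$, and $\vartheta_p$ decreases to $2/3$ as $p\to\infty$.

**Theorem 4.2.** *In (2.3), take $\Omega_0=\Omega^{(p)}$, $\Omega_j=\{x:x_j=0\}$ for $j=1,2,3$, and $v=(1,1,1)$. Then $\mathcal Y$ is a polyhedron and bounded quadratic growth holds. For $\tau=0$, $y^0=0$ and any $\alpha\in(0,1]$,*

$$\exp(-Ck^{\vartheta_p})\le\mathbb E\|x^k-\bar x\|^2\le C\exp(-ck^{\vartheta_p}),\qquad k\ge1.$$

*Hence the exponent $2/3$ in Theorem 4.1 cannot be increased.*

*Proof.* Here $\bar x=0$ and $L=1$. The set $\Omega^{(p)}$ contains the unit ball centered at $(-1,0,0)$, and the normals of the three planes span $\mathbb R^3$. So Proposition 2.2 applies.

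**Step 1: the dynamics.** The map $\operatorname{prox}_{\alpha g_j^*}$ is the projection onto the $j$th axis. With $w^k:=v-\sum_jy_j^k$, the method sets $x^k=\mathcal P_{\Omega^{(p)}}(w^k)$ and subtracts $\alpha x^k_{j_k}$ from coordinate $j_k$ of $w^k$.

Suppose that $w_1\ge1$ and $w_2,w_3\in[0,1]$. The projection $x$ of $w$ satisfies, for a multiplier $\lambda>0$,

$$x_2+\lambda x_2^{p-1}=w_2,\qquad(1+\lambda)x_3=w_3,\qquad\lambda-w_1=-x_1=\frac{x_2^p}p+\frac{x_3^2}2,$$

with $x_2,x_3\in[0,1]$. Thus $w_1\le\lambda\le w_1+1$. With $p':=p/(p-1)\le2$, we obtain

$$\frac{w_2}{3w_1}\le x_2\le w_2,\qquad \frac{w_3}{3w_1}\le x_3\le\frac{w_3}{1+w_1},\qquad0\le-x_1\le\min\big\{w_1^{-p'},\ \max(w_2,w_3)^2\big\}.\tag{4.7}$$

The region considered is therefore invariant, and $w_1^k$ is nondecreasing.

If $w_2=1$, then $x_2\ge\frac12$ or $\lambda x_2^{p-1}\ge\frac12$. In both cases $-x_1\ge cw_1^{-p'}$. By the mean value theorem, an update of the first coordinate raises $w_1^{1+p'}$ by at most $C$, and by at least $c$ while $w_2=1$. With $\gamma:=1/(1+p')$, this gives

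$$w_1^t\le C(1+t)^\gamma\ \text{ always},\qquad w_1^N\ge cN^\gamma\ \text{ if }j_0=\dots=j_{N-1}=1.\tag{4.8}$$

Note that $\vartheta_p=1/(1+\gamma)$. Put $N:=\lceil k^{\vartheta_p}\rceil\le k$. Both $N$ and $k/N^\gamma$ are of order $k^{\vartheta_p}$.

**Step 2: the lower bound.** With probability $3^{-N}$, the first $N$ indices equal $1$. Then $w_3^N=1$. By (4.7), each later step multiplies $w_3$ by at least $w_1^N/(1+w_1^N)\ge e^{-1/w_1^N}$. On this event, (4.7) and (4.8) give

$$x_3^k\ge\frac{c}{1+k}\exp(-Ck/N^\gamma).$$

Squaring and multiplying by $3^{-N}$ proves the lower bound.

**Step 3: the upper bound.** Let $E$ be the event that, for every $t\ge N$, each of the indices $2$ and $3$ occurs at least $t/4$ times among $j_0,\dots,j_{t-1}$. Hoeffding's inequality and a union bound give $\mathbb P(E^c)\le Ce^{-cN}$. On $E$, (4.7) and the monotonicity of $w_1^t$ give

$$\max(w_2^t,w_3^t)\le\exp\Big(-\frac{\alpha t}{12\,w_1^t}\Big),\qquad t\ge N.\tag{4.9}$$

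By (4.8), the right side is at most $\exp(-ct^{1-\gamma})$. The last inequality in (4.7) then shows that $w_1$ increases by at most $C$ after time $N$. Hence $w_1^k\le CN^\gamma$.

Using (4.9) and (4.7) again, we get $\|x^k\|^2\le3\exp(-ck/N^\gamma)$ on $E$. Since $\|x^k\|^2\le3$ always, the upper bound follows. ∎

By (4.8), this example satisfies $\mathbb P\{\sup_k\|y^k\|>r\}\ge\exp(-Cr^{1+p'})$ for $r\ge1$. So no fixed ball contains its iterates. Since $p'\to1$ as $p\to\infty$, the power $2$ in Lemma 4.2 is also best possible.

We now show that the general dual rates in Theorem 4.1 cannot be improved by bounded quadratic growth.

**Theorem 4.3.** *Let $\alpha\in(0,\frac12]$, and let $\varepsilon_k>0$ tend to zero. There is an instance with $\mathcal E_1=\mathcal E_2=\mathbb R^3$, $m=3$ and $L=2$ that has bounded quadratic growth and for which the method with $\tau=0$ and $y^0=0$ satisfies*

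$$\mathbb E\,d^2(y^k,\mathcal Y)\ge\varepsilon_k\quad\text{for all large }k,$$

$$\min\big\{\mathbb E\Delta_k,\ \mathbb E\|x^k-\bar x\|\big\}\ge\varepsilon_k/k\quad\text{for infinitely many }k.$$

*Proof.* **Step 1: the instance.** Let $U$ be the unit disc centered at $(-1,0)$, and put

$$\varphi_0(w_1,w_2):=\max_{x\in U}\big\{w_1x_1+w_2x_2-\tfrac12\|x\|^2\big\}.$$

This function is nonnegative, its gradient is $\mathcal P_U$, and its zero set is $\mathbb R_+\times\{0\}$. Moreover $\partial_1\varphi_0\le0$, with strict inequality off the zero set. It has bounded quadratic growth by Proposition 2.2, applied with $\Omega_0=U$, the two coordinate axes, and $v=0$.

We will choose numbers $r_n\ge2r_{n-1}$ and integers $K_n\ge2K_{n-1}$, where $r_0=K_0=1$. Define

$$\ell_n(s):=\frac s{r_n^2}-\frac2{r_n},\qquad \varphi(w):=\varphi_0(w_1,w_2)+\sum_{n\ge1}\frac{\big(w_3-\ell_n(w_1)\big)_+^2}{12K_n}.$$

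The function $\varphi$ is convex with $2$-Lipschitz gradient. Take $|I|=1$, $v=(0,1,1)$, $f=\varphi^*-\langle v,\cdot\rangle$, $\mathcal A_jx=x_j$ and $g_j=\delta_{\{0\}}$. Then $f$ is $\frac12$-strongly convex, $D(y)=\varphi(v-y)$ and $\bar x=0$.

In the variable $w=v-y$, the method is random coordinate descent on $\varphi$ started at $v$, and $x^k=\nabla\varphi(w^k)$. Along every trajectory, $w_1$ is nondecreasing and $w_3$ is nonincreasing.

**Step 2: quadratic growth.** The zero set of $\varphi$ is

$$Z=\{w:\ w_1\ge0,\ w_2=0,\ w_3\le\inf\nolimits_n\ell_n(w_1)\}.$$

It contains $(0,0,-2)$ and lies in $\{w_3\le0\}$.

Let $\|w\|\le r$ and $s:=\max(w_1,0)$. Let $n(r)$ be the first $n\ge1$ with $r_n\ge r$. The function $\rho\mapsto s/\rho^2-2/\rho$ increases for $\rho>s$, so $\inf_n\ell_n(s)$ is attained at some $n\le n(r)$. The point $(s,0,\min\{w_3,\ell_n(s)\})$ belongs to $Z$, and $\ell_n(s)\ge\ell_n(w_1)$. Therefore

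$$d^2(w,Z)\le d^2\big((w_1,w_2),\mathbb R_+\times\{0\}\big)+12K_{n(r)}\varphi(w).$$

Together with the growth of $\varphi_0$, this proves bounded quadratic growth.

**Step 3: the parameters.** For all admissible sequences $(r_n)$ and $(K_n)$ we have $\varphi(v)\le2$ and $(0,0,-2)\in Z$. So Lemma 4.2 gives one tail bound for $\sup_kw_1^k$ that is valid for all of them.

Put $N_0=0$. Given $r_{n-1}$, choose an integer $N_n>N_{n-1}$ with

$$\alpha N_n\min\big\{|\partial_1\varphi_0(s,1)|:0\le s\le3r_{n-1}^2\big\}\ge3r_{n-1}^2 .$$

Then choose $r_n\ge2r_{n-1}$ so large that the common tail bound gives

$$\mathbb P\{\sup\nolimits_kw_1^k>r_n\}\le\tfrac12\,3^{-N_n}.\tag{4.10}$$

Once all $r_n$ and $N_n$ are fixed, choose $K_n\ge2K_{n-1}$ such that $\varepsilon_k\le3^{-N_{n+1}}/96$ for all $k\ge K_n$.

**Step 4: slow trajectories.** Let $E_n$ be the event that the first $N_n$ indices equal $1$. On $E_n$, at time $N_n$ we have $w_3=1$ and $w_1\ge3r_{n-1}^2$. From then on, $\ell_i(w_1)\ge1\ge w_3$ for $1\le i<n$, and $w_3-\ell_i(w_1)\le3$ for all $i$. Hence

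$$\partial_3\varphi\le\sum_{i\ge n}\frac1{2K_i}\le\frac1{K_n}.$$

Since $\alpha\le\frac12$, it follows that $w_3^k\ge\frac12$ on $E_n$ for all $k\le K_n$. For $n\ge2$ and $K_{n-1}\le k\le K_n$, this gives

$$\mathbb E\,d^2(w^k,Z)\ge3^{-N_n}/4\ge\varepsilon_k.$$

Finally, let $k=K_n$. By (4.10), with probability at least $\frac12 3^{-N_n}$, the event $E_n$ occurs and $w_1^k\le r_n$. Then $w_3^k-\ell_n(w_1^k)\ge\frac12$, so

$$\varphi(w^k)\ge\frac1{48k},\qquad\|x^k\|\ge\partial_3\varphi(w^k)\ge\frac1{12k}.$$

Both expectations are therefore at least $3^{-N_n}/(96k)\ge\varepsilon_k/k$. ∎

### 4.3 Sampling without replacement

The slow trajectories above omit a block for a long time. If this is forbidden and $a<2$, the iterates do stay in a fixed ball.

**Theorem 4.4.** *Assume (2.2) with $a<2$. Suppose that every index occurs among any $T$ consecutive $j_k$. Then $\|y^k\|\le C$ and $\Gamma_k\le Ce^{-ck}$ for all $k$. The constants depend on $T$ but not on the order or the realized delays.*

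This covers the cyclic order, with $T=m$, and random reshuffling, with $T=2m-1$.

*Proof.* We first estimate the progress over one window, following the classical argument of [4]. By (4.1),

$$\sum_{t=k-\tau}^{k+T-1}\|u^t\|^2\le C(\Phi_k-\Phi_{k+T}).\tag{4.11}$$

Let $t(j)$ be the last time in $[k,k+T)$ at which block $j$ is chosen. By the optimality condition of the proximal step, the vector $z$ with blocks

$$z_j:=\nabla_jh(y^{k+T})+\mathcal A_jx^{t(j)}-u_j^{t(j)}/\alpha$$

belongs to $\partial D(y^{k+T})$. We have $\mathcal Ax^t=-\sum_i\nabla h_i(y^{t-\tau_t^i})$, and each $\nabla h_i$ is Lipschitz. So $\|z\|^2$ is at most a constant times the left side of (4.11). The same is true of $\Phi_{k+T}-\Delta_{k+T}$.

Suppose that $\|y^{k+T}\|\le r$. Convexity gives $\Delta_{k+T}\le\|z\|\,d(y^{k+T},\mathcal Y)$, and quadratic growth then gives $\Delta_{k+T}\le2\|z\|^2/\sigma(r)$. Hence $\sigma(r)\Phi_{k+T}\le C(\Phi_k-\Phi_{k+T})$, and so

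$$\Phi_{k+T}\le e^{-c\sigma(r)}\Phi_k.\tag{4.12}$$

It remains to bound the iterates. By (4.4) and the Cauchy–Schwarz inequality, $\|y^t\|\le C\sqrt{k+1}$ for $t\le k$. Thus (2.2) and (4.12) give $\Phi_k\le C\exp(-ck^{1-a/2})$.

Since $\|u^k\|^2\le4\alpha\Phi_k$ and $a<2$, we get $\sum_k\|u^k\|\le C$. So (4.12) holds for all $k$ with one fixed $r$. The bound $\Gamma_k\le C\Phi_k/\sigma(r)$ completes the proof. ∎

## 5 Application examples

### 5.1 Best approximation and the random Dykstra algorithm

Under the hypotheses of Proposition 2.2, Theorems 4.1 and 4.4 apply to (2.3) with $a=1$, for any bounded delays. If $\Omega_0$ is the whole space, $\tau=0$, $\alpha=1$ and $y^0=0$, the method is the classical Dykstra algorithm:

$$x^{k+1}=\mathcal P_{\Omega_{j_k}}(x^k+y^k_{j_k}),\qquad y_{j_k}^{k+1}=x^k+y_{j_k}^k-x^{k+1},\qquad x^0=v .$$

**Corollary 5.1.** *Assume the hypotheses of Proposition 2.2. With independent uniform sampling, Dykstra's algorithm converges linearly almost surely, and*

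$$\mathbb E\|x^k-\bar x\|^2\le Ce^{-ck^{2/3}}.$$

*The exponent $2/3$ cannot be increased, even for four sets in $\mathbb R^3$. With the cyclic order or random reshuffling, every run satisfies $\|x^k-\bar x\|^2\le Ce^{-ck}$.*

*Proof.* Only sharpness remains to be shown. Take $\Omega_j=\{x:x_j=0\}$ for $j\le3$, $\Omega_4=\Omega^{(p)}$ and $v=(1,1,1)$. Put $w:=x+y_4$. Index $4$ leaves $w$ unchanged and resets $x$ to $\mathcal P_{\Omega^{(p)}}(w)$. An index $j\le3$ subtracts $x_j$ from $w_j$ and then sets $x_j$ to zero.

Let $N=\lceil k^{\vartheta_p}\rceil$, and let $k$ be so large that $2N+2\le k$. With probability $4^{-2N-2}$, the first $2N+1$ indices are $4,1,4,1,\dots,4$, and $j_{k-1}=4$. By (4.8), after the first $2N+1$ steps we have $w=(\rho,1,1)$ with $\rho\ge\max\{1,cN^\gamma\}$. By (4.7), the inequalities

$$w_1\ge\rho,\qquad-1\le x_1\le0,\qquad0\le x_2\le w_2\le1,\qquad0\le(1+\rho)x_3\le w_3\le1$$

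hold at that time and are preserved by every later step. So $w_3^k\ge e^{-k/\rho}$ and $w_1^k\le1+k$.

Since $j_{k-1}=4$, (4.7) gives $x_3^k\ge e^{-k/\rho}/(3+3k)$. Hence $\mathbb E\|x^k-\bar x\|^2\ge\exp(-Ck^{\vartheta_p})$ for large $k$, and $\vartheta_p\to2/3$. ∎

### 5.2 Sparse optimization

Consider minimizing $\lambda\|x\|_1+\frac12\|x\|^2$ subject to a consistent system $Ax=b$. The function $f$ is finite and $g$ is polyhedral, so the weak Slater condition holds. The subdifferentials are polyhedral, so bounded quadratic growth holds by [1, Proposition 2.3(ii)]. Theorem 4.1 gives $\mathbb E\Gamma_k\le Ce^{-ck}$ for every stepsize in (3.2). No hypothesis on the iterates is needed, even when dependent rows make $\mathcal Y$ unbounded.

### 5.3 Network utility maximization

In the regularized model of [1, Section 5.3], every source rate and every link price is a scalar. The weak Slater condition therefore holds as soon as optimal prices exist. For any closed concave utilities, bounded quadratic growth alone implies linear convergence in expectation, whether or not the set of optimal prices is bounded.

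## 6 Conclusions

Under the bounded error bound condition, the RDCIAG method converges linearly almost surely, and under a weak Slater condition it does so in expectation. Without a constraint qualification, rare excursions along the dual solution set can dominate the expectation. The worst-case exponent is $2/3$ when that set is a bounded set plus a cone. For general solution sets, the expected distance has no rate at all.

Two questions remain open. We do not know whether a single instance attains the order $\exp(-Ck^{2/3})$ itself. We also have not decided whether Theorem 4.4 holds under bounded quadratic growth alone.

## Appendix: The missing proofs

**Proof of Proposition 2.1.**

(i) We use the following fact. For a fixed matrix $H$ there is $\kappa$ such that every solution of $Hy\le b$, for any $b$, can be written as

$$y=y'+y'',\qquad Hy'\le b,\qquad\|y'\|\le\kappa\|b\|,\qquad Hy''\le0.\tag{A.1}$$

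Indeed, a nonempty polyhedron is the convex hull of one point from each minimal face, plus its recession cone. Each minimal face is the solution set of a subsystem $H'y=b'$ [11, Chapter 8]. We choose its point of least norm and note that there are finitely many submatrices $H'$.

Let $By:=(-\mathcal A^*y,y)$ and $\hat z:=(\hat x,\mathcal A\hat x)$. Then $D=(\phi_1+\phi_2)^*\circ B$ and $\langle By,\hat z\rangle=0$. Write the affine hull of $\operatorname{dom}\phi_1$ as $\hat z+V$, with $V$ a subspace. Adding its indicator to $\phi_2$ does not change $\phi_1+\phi_2$, so we may assume $\operatorname{dom}\phi_2\subseteq\hat z+V$. Put

$$\psi_l(w):=\phi_l^*(w)-\langle w,\hat z\rangle+\phi_l(\hat z)\ge0,\qquad l=1,2.$$

Both functions are constant along $V^\perp$, and $\psi_2$ is polyhedral. Since $\phi_1$ is bounded near $\hat z$ in $\hat z+V$, we have $\psi_1(w)\ge c\|w\|-C$ on $V$.

By [12, Theorem 20.1], the weak Slater condition makes $(\phi_1+\phi_2)^*$ the infimal convolution of $\phi_1^*$ and $\phi_2^*$, with the infimum attained. Hence

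$$D(y)+\phi_1(\hat z)+\phi_2(\hat z)=\min_{w\in V}\{\psi_1(w)+\psi_2(By-w)\}.\tag{A.2}$$

For $y\in\mathcal L$, let $w$ be a minimizer and put $s:=\psi_2(By-w)$. Both $w$ and $s$ are bounded uniformly in $y\in\mathcal L$.

Write the epigraph of $\psi_2$ as $\{(w',s'):Gw'\le b_0+s'b_1\}$. Then $y$ solves $GBy\le b_0+sb_1+Gw$. By (A.1), we have $y=y'+y''$, where

$$\|y'\|\le\hat r,\qquad\psi_2(By'-w)\le s,\qquad GBy''\le0,$$

and $\hat r$ does not depend on $y$.

By (A.2), the second property gives $D(y')\le D(y)$. The third gives $\psi_2(\cdot+By'')\le\psi_2$, hence $D(\cdot+y'')\le D$ and $\mathcal Y+y''\subseteq\mathcal Y$. Therefore

$$d^2(y,\mathcal Y)\le d^2(y',\mathcal Y)\le\frac2{\sigma(\hat r)}(D(y')-D^*)\le\frac2{\sigma(\hat r)}(D(y)-D^*).$$

So $\sigma(r)\ge\sigma(\hat r)$ for all $r$.

(ii) Let $\mathcal C\subseteq\mathbb B_\kappa$, $r\ge1$ and $y\in\mathcal L\cap\mathbb B_r$. Write $\mathcal P_{\mathcal Y}(y)=b+z$ with $b\in\mathcal C$ and $z\in\mathcal K$, and put $\nu:=y-b-z$.

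The vector $\nu$ is normal to $\mathcal Y$ at $b+z$, and $b+sz\in\mathcal Y$ for all $s\ge0$. So $\langle\nu,z\rangle=0$, and $\mathcal Y\subseteq\{y':\langle\nu,y'-b\rangle\le0\}$.

Let $s:=1/(r+\kappa)$ and $y_s:=b+s(y-b)\in\mathcal L\cap\mathbb B_{\kappa+1}$. Since $\langle\nu,y_s-b\rangle=s\|\nu\|^2$, we have $d(y_s,\mathcal Y)\ge s\|\nu\|$. Convexity now gives

$$s\,(D(y)-D^*)\ge D(y_s)-D^*\ge\tfrac12\sigma(\kappa+1)\,s^2\|\nu\|^2 .$$

Thus $\sigma(r)\ge\sigma(\kappa+1)/(r+\kappa)$.

(iii) By the Tarski–Seidenberg theorem, $1/\sigma$ is a semialgebraic function on $[1,\infty)$. Such a function grows at most polynomially at infinity [13, Section 2.6]. Since it is also nondecreasing, (2.2) follows. ∎

**Proof of Proposition 2.2.** Translating $v$ and all the sets leaves $D$ unchanged, so assume $\bar x=0$. The support function $\delta^*_{\Omega_j}$ is then nonnegative with zero set $N_j$. We claim that each $N_j$ is polyhedral and that, for some $\epsilon>0$,

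$$2\|u\|\,\delta^*_{\Omega_j}(u)\ge\epsilon\,d^2(u,N_j)\qquad\text{for all }u.\tag{A.3}$$

If $\Omega_j$ is polyhedral or has $0$ in its interior, then $N_j$ is polyhedral and $\Omega_j\supseteq N_j^\circ\cap\mathbb B_\epsilon$, where $N_j^\circ$ is the polar cone. So $\delta^*_{\Omega_j}(u)\ge\epsilon\,d(u,N_j)$. Then (A.3) follows from $d(u,N_j)\le\|u\|$.

Otherwise, $0$ is a boundary point and $\Omega_j\supseteq-\epsilon n+\mathbb B_\epsilon$ for a unit vector $n$. Then $N_j=\mathbb R_+n$, and

$$2\|u\|\,\delta^*_{\Omega_j}(u)\ge2\epsilon\|u\|\big(\|u\|-\langle u,n\rangle\big)=\epsilon\,\big\|u-\|u\|n\big\|^2 .$$

This proves the claim.

Next, we have

$$D(y)+\tfrac12\|v\|^2=\min_{y_0}\Big\{\tfrac12\Big\|v-\sum_{j=0}^my_j\Big\|^2+\sum_{j=0}^m\delta^*_{\Omega_j}(y_j)\Big\}.$$

The minimum is attained at $y_0=w-\mathcal P_{\Omega_0}(w)$, where $w=v-\sum_{j\ge1}y_j$, and $\|y_0\|\le\|w\|$. The expression in braces is nonnegative. It vanishes exactly on the nonempty polyhedron

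$$\hat{\mathcal Y}:=\Big\{(y_0,\dots,y_m):\ y_j\in N_j,\ \sum_{j=0}^my_j=v\Big\}.$$

So $\mathcal Y$ is a projection of $\hat{\mathcal Y}$ and is a nonempty polyhedron. For $\|y\|\le r$, Hoffman's error bound for linear systems [14] and (A.3) give

$$d^2(y,\mathcal Y)\le C\Big(\Big\|v-\sum_{j=0}^my_j\Big\|^2+\sum_{j=0}^md^2(y_j,N_j)\Big)\le C(1+r)(D(y)-D^*).\qquad∎$$

**Proof of Lemma 4.1.** Put $G^k:=-\mathcal Ax^k=\sum_i\nabla h_i(y^{k-\tau_k^i})$, and

$$q_j:=g_j^*(y_j^k)-g_j^*(\tilde y_j^{k+1})-\langle G_j^k,\tilde u_j^k\rangle,\qquad Q:=\sum_jq_j.$$

The proximal step gives

$$-G_j^k-\tilde u_j^k/\alpha\in\partial g_j^*(\tilde y_j^{k+1}),\tag{A.4}$$

so $q_j\ge\|\tilde u_j^k\|^2/\alpha$. Each $u^t$ is supported on one block, so the Cauchy–Schwarz inequality gives

$$\sum_i\mu_i^{-1}\|\mathcal B_i(y^k-y^{k-\tau_k^i})\|^2\le\tau LS_k.\tag{A.5}$$

**Step 1: proof of (4.1).** We have $h(y^{k+1})\le h(y^k)+\langle\nabla h(y^k),u^k\rangle+\frac L2\|u^k\|^2$. Moreover,

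$$\langle\nabla h(y^k)-G^k,u^k\rangle\le\sum_{l=1}^\tau\sum_i\mu_i^{-1}\|\mathcal B_iu^{k-l}\|\,\|\mathcal B_iu^k\|\le\frac L2\big(S_k+\tau\|u^k\|^2\big).$$

Hence

$$\Delta_{k+1}\le\Delta_k-q_{j_k}+\frac{(\tau+1)L}2\|u^k\|^2+\frac L2S_k.$$

From $k$ to $k+1$, the quantity $\Phi_k-\Delta_k$ changes by $L(\tau\|u^k\|^2-S_k)$. Using $\|u^k\|^2\le\alpha q_{j_k}$ and (3.2), we obtain

$$\Lambda_k\ge q_{j_k}-\frac{(3\tau+1)L}2\|u^k\|^2+\frac L2S_k\ge\frac14q_{j_k}+\frac L2S_k.\tag{A.6}$$

This gives the first inequality in (4.1). By (2.1) and (A.5),

$$\sum_i\mu_i\|x_i^k-\bar x_i\|^2\le4\Delta_k+2\tau LS_k,$$

which gives the second.

**Step 2: proof of (4.2).** The subgradient inequality for (A.4), evaluated at $\bar y$ and summed over $j$, gives

$$g^*(y^k)-g^*(\bar y)+\langle G^k,y^k-\bar y\rangle+\frac1\alpha\langle\tilde u^k,y^k-\bar y\rangle\le Q .$$

Smoothness and convexity of $h_i$ at $y^{k-\tau_k^i}$, together with (A.5), give

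$$h(y^k)-h(\bar y)\le\langle G^k,y^k-\bar y\rangle+\frac{\tau L}2S_k .$$

Add these inequalities and use $\Phi_k\le\Delta_k+\tau LS_k$. By (A.6), we get

$$\Phi_k+\frac1\alpha\langle\tilde u^k,y^k-\bar y\rangle\le Q+\frac{3\tau L}2S_k\le M\Big(\frac Q{4m}+\frac L2S_k\Big)\le M\,\mathbb E_k\Lambda_k .$$

**Step 3: proof of (4.3).** We may assume $\sigma:=\sigma(r)>0$. Take $\bar y=\mathcal P_{\mathcal Y}(y^k)$. Since $y^k\in\mathcal L\cap\mathbb B_r$, we have $\|y^k-\bar y\|^2\le2\Phi_k/\sigma$. We also have $\|\tilde u^k\|^2=m\,\mathbb E_k\|u^k\|^2\le4\alpha m\,\mathbb E_k\Lambda_k$. So (4.2) gives

$$\Phi_k\le M\,\mathbb E_k\Lambda_k+\Big(\frac{8m\,\Phi_k\,\mathbb E_k\Lambda_k}{\alpha\sigma}\Big)^{1/2}\le\frac{\Phi_k}2+\Big(M+\frac{4m}{\alpha\sigma}\Big)\mathbb E_k\Lambda_k .$$

As $\sigma\le1$, it follows that $\mathbb E_k\Lambda_k\ge c_0\sigma\Phi_k$. ∎

**Proof of Lemma 4.2.**

**Step 1: an inequality for $m$ numbers.** We claim that

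$$\sum_{j=1}^mt_j\le0\quad\Longrightarrow\quad\frac1m\sum_{j=1}^me^{t_j-mt_j^2}\le1.\tag{A.7}$$

For $t\ge-\frac12$ we have $e^{t-t^2}\le1+t$, an inequality familiar from [15]. It holds because $\log(1+t)-t+t^2$ vanishes at $0$ and has derivative $t(1+2t)/(1+t)$. This proves (A.7) when all $t_j\ge-\frac12$.

Otherwise, one term of the sum is at most $e^{-3/4}<\frac12$. Each other term is at most $e^{1/(4m)}\le1+\frac1{2m}$. The sum is again at most $m$.

**Step 2: the radial increments.** Put $\omega:=\sqrt{\alpha\Delta_0}$, $b:=M\omega/m\ge4\omega$, and

$$\rho_k:=\sqrt{b^2+\|y^k-\bar y\|^2},\qquad\xi_k:=\frac{\langle u^k,y^k-\bar y\rangle}{\rho_k},\qquad\zeta_k:=\xi_k-\frac\alpha\omega\Lambda_k .$$

By (4.2),

$$\mathbb E_k\xi_k\le\frac{\alpha M}{mb}\,\mathbb E_k\Lambda_k=\frac\alpha\omega\,\mathbb E_k\Lambda_k,$$

so $\mathbb E_k\zeta_k\le0$. By (4.4), $\sum_k\xi_k^2\le4\omega^2$ and $\frac\alpha\omega\sum_k\Lambda_k\le\omega$. Since $\Lambda_k\ge0$, every trajectory satisfies

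$$\sum_k\zeta_k^2\le9\omega^2.\tag{A.8}$$

Concavity of the square root gives $\rho_{k+1}\le\rho_k+\xi_k+\|u^k\|^2/(2b)$. Summing and using (4.4) again, we find

$$\|y^k-\bar y\|\le\rho_k\le\|y^0-\bar y\|+b+2\omega+\sum_{t<k}\zeta_t.\tag{A.9}$$

**Step 3: the supermartingale.** Given $\mathcal F_k$, the variable $\zeta_k$ is a function of the uniform index $j_k$. By (A.7), for every $\lambda>0$,

$$Z_k:=\exp\Big(\lambda\sum_{t<k}\zeta_t-m\lambda^2\sum_{t<k}\zeta_t^2\Big)$$

is a nonnegative supermartingale with $Z_0=1$.

On the event in the lemma, (A.8) and (A.9) give $\sup_kZ_k\ge\exp(\lambda s-9m\lambda^2\omega^2)$. By the maximal inequality for nonnegative supermartingales, this event has probability at most $\exp(-\lambda s+9m\lambda^2\omega^2)$. The choice $\lambda=s/(18m\omega^2)$ gives the stated bound. ∎
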